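\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algorithmic,float,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}

\title{A Nearly Tight Computational Lower Bound for\\ Clustering with a Faulty Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the faulty oracle model of Mazumdar and Saha [NIPS 2017], $n$ items are split into $k$ hidden clusters. A query reports whether two items lie in the same cluster, and is correct with probability $\frac12+\frac\delta2$. With unlimited computation, about $nk/\delta^2$ queries are necessary and sufficient. The polynomial time algorithm of Peng and Zhang [COLT 2021] for nearly-balanced clusters spends about $k^4/\delta^4$ further queries. Larsen, Mitzenmacher and Tsourakakis [WWW 2020] asked whether a time-efficient algorithm can be query-optimal, and Peng and Zhang asked for a proof, from a hardness assumption, that their extra term is needed.

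We give such a proof for every $\delta\le\frac12$ and every $k$ up to a small power of $n$. We assume that a natural mixture of $k$ Gaussians with an unknown common covariance cannot be detected in subexponential time from a slightly superlinear number of samples. Then every polynomial time algorithm, however adaptive, needs $\Omega(\frac{nk}{\delta^2}+\frac{k^4}{\delta^4\log^{15}n})$ queries. This is tight up to logarithmic factors. In particular, on some instances that can be solved in polynomial time, and that need only $n^{2-\Omega(1)}$ queries, every polynomial time algorithm must make $n^2/\operatorname{polylog}n$ queries. Our proof is built on a reduction that turns independent samples into an interactive oracle.
\end{abstract}

\section{Introduction}

When data have to be paid for one observation at a time, it is natural to ask whether a fast algorithm must buy more of them than a slow one. We study this question for clustering with a faulty oracle, a model introduced by Mazumdar and Saha \cite{MS}.

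\paragraph{Model} The set $V=[n]$ is partitioned into unknown clusters $V_1,\dots,V_k$. An algorithm may query any pair of items. The truthful answer is `$+$' if they share a cluster and `$-$' otherwise. Independently for each pair, the oracle is truthful with probability $\frac12+\frac\delta2$, where $\delta$ is called the \emph{bias}. The noise is persistent, so we may assume that no pair is queried twice. Each query may depend on all earlier answers, and the goal is to output the partition.

Our lower bound holds for a \emph{random partition}, in which the items receive independent uniform labels $\sigma_u\in[k]$. In our range of $k$, such a partition is \emph{nearly-balanced} with high probability, meaning that every cluster has size $\Omega(n/k)$.

\paragraph{Motivations} The model describes crowdsourced entity resolution and the prediction of signed edges, where queries are the main cost \cite{MS,LMT}. It is also the active version of the stochastic block model (SBM): querying all pairs yields an SBM with edge probabilities $\frac12\pm\frac\delta2$. Spectral methods recover a nearly-balanced SBM once $n$ exceeds the Kesten--Stigum scale $k^2/\delta^2$ by a logarithmic factor (see \cite{PZ}). Above that scale the fully observed problem is easy, and the issue is whether a computational barrier returns when queries are counted.

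\paragraph{State-of-the-art} Mazumdar and Saha \cite{MS} proved that $\Omega(nk/\delta^2)$ queries are necessary, and gave an inefficient algorithm with $O(nk\log n/\delta^2)$ queries. Their efficient algorithm makes more queries, and so does the algorithm of Larsen, Mitzenmacher and Tsourakakis \cite{LMT} for $k=2$. The latter authors asked whether $O(nk\log n/\delta^2)$ queries can be achieved in polynomial time for every bias.

Peng and Zhang \cite{PZ} showed that this is essentially possible for constant $k$. For nearly-balanced instances with $n\ge C_0k^2\log^2n/\delta^2$, where $C_0$ is a constant, their algorithm makes $O(\frac{nk\log n}{\delta^2}+\frac{k^4\log^2n}{\delta^4})$ queries. Xia and Huang \cite{XH} reduced the first term to the optimal $n(k+\log n)/\delta^2$. Del Pia, Ma and Tzamos \cite{DMT} treated semi-random noise. Mukherjee, Peng and Zhang \cite{MPZ} removed the balance condition, recovering all clusters larger than $s$ within the bound of \cite{PZ} for $k=n/s$, provided that $s\ge C\sqrt n\log^2n/\delta$. None of these papers improves the term $k^4/\delta^4$. Peng and Zhang \cite[Section 1.3]{PZ} suspected that it is inherent, and posed the following problem.
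\begin{quote}
\emph{Does a hardness assumption imply that every polynomial time algorithm needs $\frac{nk}{\delta^2}+\frac{k^4}{\delta^4}$ queries, up to logarithmic factors?}
\end{quote}

\subsection{Our results}

Our assumption concerns a testing problem with independent samples and no queries. Throughout, $\kappa=k-1$, logarithms are natural, and a \emph{frame} is a matrix with orthonormal columns. Fix the vertices $s_1,\dots,s_k\in\R^\kappa$ of a regular simplex, scaled so that
\[
\ip{s_i}{s_j}=k\cdot\one[i=j]-1 .
\]
A uniformly random vertex has mean $0$ and covariance $I$. Given $Z\in\R^{n\times\kappa}$ with rows $z_u$ and a $d\times\kappa$ frame $U$, let $\cP(Z,U)$ be the law of the $n\times d$ matrix with independent rows $y_u\sim N(Uz_u,\,I-UU^\top)$.

\begin{definition}\label{def:mix}
The problem \textsc{Mixture}$(n,d,k)$ is to distinguish the following two laws of $Y\in\R^{n\times d}$.
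\begin{itemize}
\item \emph{Null:} $Y$ is standard Gaussian, that is, its entries are independent $N(0,1)$.
\item \emph{Planted:} $Y\sim\cP(Z,U)$, where $U$ is a uniformly random frame and $z_u=\sqrt{1-n^{-2}}\,s_{\sigma_u}+n^{-1}\zeta_u$, with independent uniform labels $\sigma_u\in[k]$ and independent $\zeta_u\sim N(0,I_\kappa)$.
\end{itemize}
The \emph{advantage} of a test is its acceptance probability under the planted law minus that under the null law.
\end{definition}

The planted rows are samples from an isotropic mixture of $k$ Gaussians with a common covariance.

\begin{hypothesis}\label{hyp}
There is a constant $\gamma\in(0,\frac1{10}]$ such that, for $d=\lceil n^{1-\gamma}\rceil$ and every $2\le k=k(n)\le n^{\gamma/3}$, no test running in time $\exp(n^\gamma)$ has advantage at least $\frac12$ on \textsc{Mixture}$(n,d,k)$ for infinitely many $n$.
\end{hypothesis}

We discuss this hypothesis in Section \ref{sec:hyp}. As is customary for Gaussian problems, we treat exact linear algebra over the reals and Gaussian sampling as polynomial time operations. The parameters $k(n)$ and $\delta(n)$ are taken to be efficiently computable. Our main result is the following.

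\begin{theorem}\label{thm:main}
Assume Hypothesis \ref{hyp}. Let $2\le k\le n^{\gamma/3}$ and $0<\delta\le\frac12$. Every polynomial time algorithm that recovers a random partition with probability at least $\frac23$ has query complexity
\[
\Omega\left(\frac{nk}{\delta^2}+\frac{k^4}{\delta^4\log^{15}n}\right).
\]
\end{theorem}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
\textbf{query complexity} & \textbf{type of result} & \textbf{reference}\\ \hline
$O(\frac{nk\log n}{\delta^2})$ & inefficient algorithm & \cite{MS}\\ \hline
$O(\frac{nk\log n}{\delta^2}+\frac{k^4\log^2n}{\delta^4})$ & efficient algorithm & \cite{PZ}\\ \hline
$O(\frac{n(k+\log n)}{\delta^2}+\frac{k^4\log^2n}{\delta^4})$ & efficient algorithm & \cite{XH}\\ \hline
$\Omega(\frac{n(k+\log n)}{\delta^2})$ & lower bound for all algorithms & \cite{MS,XH}\\ \hline\hline
$\Omega(\frac{nk}{\delta^2}+\frac{k^4}{\delta^4\log^{15}n})$ & lower bound for efficient algorithms & \textbf{this work}\\ \hline
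\end{tabular}
\caption{Bounds for clustering with a faulty oracle. The upper bounds are stated for nearly-balanced instances with $n\ge C_0k^2\log^2n/\delta^2$. The last row assumes Hypothesis \ref{hyp}, $k\le n^{\gamma/3}$ and $\delta\le\frac12$.}\label{tb}
\end{table}

In this range of $k$, the algorithms of \cite{PZ,XH} for nearly-balanced instances are therefore optimal among polynomial time algorithms, up to logarithmic factors; see Table \ref{tb}. The question of \cite{LMT} then has a negative answer even where efficient recovery is possible. For example, take $k=\lfloor n^{\gamma/3}\rfloor$ and choose $\delta$ so that $n=C_0k^2\log^2n/\delta^2$. The partition can be found in polynomial time, and it can be found with $O(n^{2-\gamma/3})$ queries. Yet \emph{every polynomial time algorithm needs $\Omega(n^2/\log^{19}n)$ queries.}

Theorem \ref{thm:main} follows from an unconditional reduction, which applies to a much easier task than recovery. Call $T\subseteq V$ \emph{$d$-enriched} if $|T|\ge d$ and $|T\cap V_i|>\frac{64\log n}{k}|T|$ for some $i$.

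\begin{theorem}\label{thm:red}
Let $n$ be sufficiently large, $k\le d$, $0<\delta\le\frac12$, and
\[
2nd\le Q\le\min\left\{n^2,\ \frac{k^4}{\delta^4\log^{15}n}\right\}.
\]
Suppose that an algorithm $\cA$ runs in time $t$, makes at most $Q$ queries, and outputs a $d$-enriched set with probability at least $\frac23$ on a random partition. Then there is a test for \textsc{Mixture}$(n,d,k)$ with advantage at least $\frac12$ and running time $\exp(O(k^2\log n))\cdot t$.
\end{theorem}

For polylogarithmic $k$ the overhead is only quasi-polynomial.

\subsection{Discussion of previous approaches and an overview of our reduction}

The evidence offered in \cite{PZ} is that an algorithm with a better exponent than $k^4$ for \emph{all} parameters would solve the SBM below the Kesten--Stigum scale. This argument does not constrain an algorithm that only works above that scale. Such an algorithm can touch all $n$ items, read entire rows of the answer table, and choose these rows after seeing other answers. A reduction cannot simply prepare a correctly distributed table, because spectral methods would already solve that table.

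A similar difficulty arises for finding a planted clique with few queries \cite{HMP}. There, Mardia, Asi and Chandrasekher \cite{MAC} gave a reduction for certain non-adaptive query patterns. Mardia, Verchand and Wein \cite{MVW} handled all non-adaptive patterns, against low-degree polynomials only.

\paragraph{Our approach.} We generate the answers online. In coordinates that we do not know, a planted sample is $y_u=(z_u,g_u)$ with $g_u$ standard Gaussian. Hence
\[
a\ip{y_u}{y_v}=a\ip{z_u}{z_v}+a\ip{g_u}{g_v}.
\]
For $a\approx\delta/k$, thresholding the first term plus white Gaussian noise gives the faulty oracle. The second term is small in each answer, but it correlates the answers along cycles. We remove its effect in three steps.

First, we assign each query to one of its endpoints, called its \emph{owner}, so that no item owns more than $\sqrt{2Q}$ queries. We choose the noise on the queries owned by $u$ to have covariance complementary to that of the terms $a\ip{g_u}{g_v}$. This would make the total noise exactly white if the ownership graph had no directed cycle.

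Second, we append $L-1$ dummy Gaussian blocks to each sample. In a suitable basis, the unwanted term becomes $a\sum_{l\in\mathbb Z_L}\ip{g_u^l}{g_v^{l+1}}$. A dependence must now travel through all $L$ blocks before it returns to its origin. We show that it decays geometrically on the way whenever $a^4Q$ is small, even against an adaptive and computationally unbounded algorithm. This is where the threshold $k^4/\delta^4$ appears. The details are in Section \ref{sec:cyc}.

Third, the complementary covariance has to be computed from the vectors $y_v$, since the $g_v$ are unknown. So we subtract an unwanted amount $a^2\ip{z_v}{z_{v'}}$. To restore it, we embed the samples in a larger space together with a weakly spiked Gaussian matrix whose spike is the hidden subspace. This can be done without knowing the subspace, at the price of a factor $\exp(O(k^2))\cdot n$ in success probability. We use one such matrix for each scale of the number of owned queries. The details are in Section \ref{sec:sim}.

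Finally, an enriched set of samples has unusually large spectral norm, which a Gaussian matrix does not allow. So the output of $\cA$ certifies that $Y$ is planted.

\subsection{Towards weaker assumptions and more clusters}\label{sec:hyp}

\textsc{Mixture} is an instance of non-Gaussian component analysis, for which statistical query and sum-of-squares lower bounds are known \cite{DKS,DKPP}. For $k=2$ it is the noisy problem of a Boolean vector planted in a random subspace \cite{GJJPR,MW}. Davis, D\'iaz and Wang \cite{DDW} conjectured that clustering this two-component mixture is hard when $d\ll n\ll d^2$. Lattice methods do succeed when the noise is exponentially small \cite{ZSWB,DK}, which is why Definition \ref{def:mix} includes noise of size $1/n$. Hiding a $k$-partition in a random subspace also underlies the hardness results of \cite{BBKMW}, for constant $k$.

Compared with \cite{DDW}, Hypothesis \ref{hyp} gives the test only $d^{1+O(\gamma)}$ samples, but it concerns detection, growing $k$ and subexponential time. The following bound, proved in Appendix \ref{app:deferred}, supports this version.

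\begin{proposition}\label{prop:ld}
Let $k\le d\le n$ and $\Delta=o(d^3/(n^2k^{12}))$. Every polynomial $f(Y)$ of degree at most $\Delta$ satisfies $|\E_{\mathrm{planted}}f-\E_{\mathrm{null}}f|\le o(1)\cdot\sqrt{\operatorname{Var}_{\mathrm{null}}f}$.
\end{proposition}

For the parameters of Hypothesis \ref{hyp}, this covers all degrees $o(n^{1-7\gamma})$, far beyond $n^\gamma$. Such a bound is only evidence, as the low-degree heuristic has counterexamples \cite{Mao}. We do not derive Theorem \ref{thm:main} from the planted clique conjecture, which \cite{PZ} named as a possible starting point. We also make no claim for $k>n^{\gamma/3}$, and we have not optimized the power of $\log n$.

\section{Two Subroutines}\label{sec:sub}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $X_T$ for the submatrix of $X$ with rows in $T$. Standard facts on Gaussians are collected in Appendix \ref{app:prelim}.

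\begin{definition}
An $n\times p$ matrix $X$ is \emph{regular} if $\|X_T\|^2\le16(p+|T|\log n)$ for every $T\subseteq[n]$.
\end{definition}

A standard Gaussian matrix is regular with probability at least $1-n^{-3}$ (Lemma \ref{lem:regular}).

\subsection{Measuring a vector with white noise}

The first subroutine holds a vector $y$ and answers a stream of linear queries about it. Completing a Gaussian covariance to the identity in this way is a common step in average-case reductions; see e.g.\ \cite{BB}.

\begin{algorithm}[H]
\caption{\textsc{Measure}$(y)$: answer the $t$-th direction $x_t$}
\begin{algorithmic}[1]
\STATE Let $X$ be the matrix with rows $x_1,\dots,x_t$; abort if $\|X\|\ge1$
\STATE Sample $\eta_t$ given $\eta_1,\dots,\eta_{t-1}$, according to the joint law $N(0,I-XX^\top)$
\RETURN $o_t=\ip{y}{x_t}+\eta_t$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:measure}
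Fix $X$ with $\|X\|<1$ and let $y\sim N(\mu,I)$. The vector $o$ of outputs has law $N(X\mu,I)$. If $\mu=0$, the law of $y$ given $o$ is $N(X^\top o,\,I-X^\top X)$.
\end{lemma}
\begin{proof}
The pair $(y,o)$ is jointly Gaussian. Both vectors have covariance $I$, and $\operatorname{Cov}(o,y)=X$.
\end{proof}

We will use the following remark repeatedly. A \emph{strategy} chooses its next query, or stops, as a function of its coins and of the earlier answers. Once the coins are fixed, the answers determine the queries. By the chain rule, \emph{the density of a transcript equals the density that its answers would have if its queries had been fixed in advance}. This remains true if we add the outputs of several instances of \textsc{Measure} or average over hidden variables. So densities can be computed for one fixed query sequence at a time.

\subsection{Planting a spike on the hidden subspace}

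For a dimension $D$, let $\lambda=\sqrt D/30$. The \emph{spiked law} is the law of $(U,\Gamma)$, where $U$ is a uniform $D\times\kappa$ frame and
\[
\Gamma=\lambda UU^\top+W
\]
for an independent standard Gaussian $D\times D$ matrix $W$. Let $\pi(U\mid\Gamma)$ be the conditional density of $U$ with respect to the uniform measure. The next subroutine outputs $\Gamma$ and an isometry $J:\R^{d'}\to\R^D$ that maps any fixed, unknown frame to a plausible spike of $\Gamma$. It is inspired by spectral planting \cite{BKW,BBKMW}.

\begin{algorithm}[H]
\caption{\textsc{Plant}$(d',D)$: a spiked matrix and an embedding}
\begin{algorithmic}[1]
\STATE Sample $\Gamma$ from its marginal under the spiked law, and let $S=\frac\lambda2(\Gamma+\Gamma^\top)-\lambda^2I$
\STATE Abort if $\|S\|>D/8$
\STATE Let $D'=D-d'+\kappa$ and $C=(I-2S/D')^{-1}$
\STATE Sample $A\in\R^{D\times d'}$ with independent $N(0,C)$ columns
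\RETURN $\Gamma$ and $J=A(A^\top A)^{-1/2}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:plant}
Let $\kappa<d'\le D/2$ and $D\ge2\log n$. There is a set $\cG$ with $\Pr[\Gamma\in\cG]\ge1-2/n$ for which the following holds. If $\Gamma\in\cG$, then \textsc{Plant} does not abort, and for every fixed $d'\times\kappa$ frame $U'$ the conditional density of $U=JU'$ is everywhere at least $n^{-1}e^{-2\kappa^2}\pi(U\mid\Gamma)$.
\end{lemma}
\begin{proof}
Fix $\Gamma$ with $\|S\|\le D/8$. Since $D'\ge D/2$, the eigenvalues of $C^{-1}$ lie in $[\frac12,\frac32]$. The law of $J$ is invariant under rotations on the right, so we may take $U$ to be the first $\kappa$ columns of $J$. We first compute its density $f(U)$.

Complete $U$ to an orthogonal matrix $[U,U^\perp]$. Write $J=[U,U^\perp H]$ and $B=(U^\perp)^\top CU^\perp$. Schur complements give
\[
\det(J^\top C^{-1}J)=\det(U^\top C^{-1}U)\det(H^\top B^{-1}H),\qquad \det B=\det C\cdot\det(U^\top C^{-1}U).
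\]
By Theorem \ref{thm:acg}, with $H$ a uniform $(D-\kappa)\times(d'-\kappa)$ frame,
\[
f(U)=(\det C)^{-d'/2}\det(U^\top C^{-1}U)^{-D/2}\;\E_H\det(H^\top B^{-1}H)^{-D/2}.
\]
Apply Theorem \ref{thm:acg} again, in dimension $D-\kappa$ with covariance $B$. It shows that the last expectation is $(\det B)^{(d'-\kappa)/2}\psi(U)$, where
\[
\psi(U)=\E_X\left[\frac{\det(X^\top BX)}{\det(X^\top X)}\right]^{\kappa/2}
\]
and $X$ is a standard Gaussian $(D-\kappa)\times(d'-\kappa)$ matrix. Therefore
\begin{equation}\label{eq:density}
f(U)=(\det C)^{-\kappa/2}\det(U^\top C^{-1}U)^{-D'/2}\,\psi(U).
\end{equation}

The value $\psi(U)$ is a symmetric function of the eigenvalues of $B$. By the Cauchy--Binet formula it is nondecreasing in each of them, and multiplying one of them by $x\ge1$ multiplies $\psi$ by at most $x^{\kappa/2}$. By interlacing, the sorted spectrum of $B$ lies between the $D-\kappa$ smallest and the $D-\kappa$ largest eigenvalues of $C$. These two multisets differ in at most $\kappa$ elements, each by a factor of at most $3$. Hence $\max\psi/\min\psi\le3^{\kappa^2/2}\le e^{\kappa^2}$.

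Let $M=U^\top SU$, so that $\pi(U\mid\Gamma)\propto e^{\tr M}$. Define $F(U)=-\frac{D'}2\log\det(I-2M/D')-\tr M$. Since $0\le-\log(1-x)-x\le x^2$ for $|x|\le\frac12$, we have $0\le F\le4\|M\|_F^2/D$. By (\ref{eq:density}), $f\propto\pi e^F\psi$, and so
\[
f(U)\ge\frac{e^{-\kappa^2}\pi(U\mid\Gamma)}{\E_\pi[e^F\mid\Gamma]}.
\]

It remains to let $\cG$ be the set of $\Gamma$ with $\|S\|\le D/8$ and $\E_\pi[e^F\mid\Gamma]\le ne^{\kappa^2}$. Under the spiked law, $\|S\|\le\lambda\|W\|+\lambda^2\le D/8$ whenever $\|W\|\le3\sqrt D$, which fails with probability at most $e^{-D/2}\le1/n$. Moreover, $M$ is $\lambda$ times the symmetric part of the standard Gaussian matrix $U^\top WU$. Thus $\E\,e^{4\|M\|_F^2/D}\le(1-\frac2{225})^{-\kappa^2/2}\le e^{\kappa^2}$, and Markov's inequality finishes the proof.
\end{proof}

\section{Hiding the Gaussian Coordinates}\label{sec:cyc}

In this section, a strategy queries at most $Q\le n^2$ distinct pairs, and $m=\lceil\sqrt{2Q}\rceil$. There is no restriction on its running time.

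\subsection{Owners and weights}

When a pair is queried, we give it to the endpoint that currently owns fewer queries, breaking ties by index. We write $u\to v$ if $u$ owns the pair $\{u,v\}$, and let $T_u=\{v:u\to v\}$. At the end of the run, let $\deg v$ be the number of queries containing $v$, and define the \emph{weight} $w_v=\min\{m,\max\{1,\deg v\}\}$.

\begin{lemma}\label{lem:owner}
For all items $u,v$ and all $x>0$:
\begin{enumerate}
\item[(a)] $|T_u|\le m$;
\item[(b)] at most $x$ elements of $T_u$ have weight at most $x$;
\item[(c)] $\sum_{u':\,u'\to v}w_{u'}\le mw_v$.
\end{enumerate}
\end{lemma}
\begin{proof}
When $u$ receives its $i$-th query, the other endpoint already owns at least $i-1$ queries. These endpoints are distinct, so $Q\ge|T_u|+\sum_{i\le|T_u|}(i-1)\ge|T_u|^2/2$. This is (a). The $i$-th endpoint has degree at least $i$, and so weight at least $i$, which gives (b). For (c), if $\deg v\le m$, the sum is at most $m\deg v\le mw_v$. Otherwise it is at most $2Q\le m^2=mw_v$.
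\end{proof}

\subsection{The cyclic source looks white}

Let $L=2\lceil4\log n\rceil$. We compare two sources, each of which answers a query $u\to v$ with $L$ numbers $(O^l_{uv})_{l\in\mathbb Z_L}$.
\begin{itemize}
\item The \emph{white source} returns independent $N(0,1)$ variables.
\item The \emph{cyclic source} with parameters $p,b$ draws independent standard Gaussian $n\times p$ matrices $G^l$, $l\in\mathbb Z_L$, with rows $g_u^l$. It \emph{fails} if one of them is not regular. Otherwise it keeps one instance \textsc{Measure}$(g_u^l)$ for each $u$ and $l$, and $O^l_{uv}$ is the output of this instance on the direction $b\,g_v^{l+1}$.
\end{itemize}

\begin{lemma}[cyclic source]\label{lem:cyc}
Suppose that $p\le n^2$ and $b^2(p+m\log^5n)=o(1)$. Then the transcripts of the two sources are at total variation distance $o(1)$, uniformly over all strategies.
\end{lemma}

We first need a norm bound that survives adaptivity. View $O^l$ as an $n\times n$ matrix that vanishes outside the entries $u\to v$. For a matrix $X$ with rows $x_v$, let $\|X\|_w^2=\sum_vw_v\|x_v\|^2$. The proof below passes from discrepancy to spectral norm, in the spirit of \cite{BL}.

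\begin{lemma}\label{lem:norm}
Under the white source, with probability $1-o(1)$ we have $\|O^lX\|_w^2\le O(m\log^5n)\|X\|_w^2$ for all $l$ and all matrices $X$ with $n$ rows.
\end{lemma}
\begin{proof}
Fix $x,y\in\{0,\pm1\}^n$ with nonempty supports $A,B$. Let $q$ be the number of queries $u\to v$ with $u\in A$ and $v\in B$. Then $x^\top O^ly$ is the sum of the first $q$ terms of a sequence of independent $N(0,1)$ variables. Take a union bound over $l$, over the value $q\le n^2$, and over the at most $(2n)^{|A|+|B|}$ pairs $x,y$ with given support sizes. With probability $1-o(1)$, all choices satisfy
\[
(x^\top O^ly)^2\le20\,q\,(|A|+|B|)\log n .
\]

Consider any submatrix of $O^l$ with at most $q_1$ queried entries per row and $q_2$ per column. For $x,y$ supported in it, $q\le\min\{q_1|A|,q_2|B|\}$, so $(x^\top O^ly)^2\le20(q_1+q_2)\|x\|^2\|y\|^2\log n$. A unit vector whose sorted absolute coordinates are $x_1\ge\dots\ge x_n\ge x_{n+1}=0$ is a nonnegative combination of normalized $\{0,\pm1\}$ vectors within its support. The coefficients sum to
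\[
\sum_i(x_i-x_{i+1})\sqrt i\le\sum_i\frac{x_i}{\sqrt i}\le\sqrt{1+\log n}.
\]
So the submatrix has squared norm $O((q_1+q_2)\log^3n)$.

Now take the rows with weight in $[2^i,2^{i+1})$ and the columns with weight in $[2^j,2^{j+1})$, where $2^i,2^j\le m$. By Lemma \ref{lem:owner}(b,c), we may take $q_1=2^{j+1}$ and $q_2=m2^{j+1-i}$. The corresponding block of the matrix $(\sqrt{w_u/w_v}\,O^l_{uv})$ therefore has squared norm at most $2^{i+1-j}\cdot O((q_1+q_2)\log^3n)=O(m\log^3n)$. There are $O(\log n)$ weight classes, so the whole matrix has squared norm $O(m\log^5n)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cyc}]
We may fix the coins of the strategy.

\emph{Step 1: the likelihood ratio.} Fix a transcript $\tau$. Let $[X]$ be the nearest point to $X$, in Frobenius norm, in the convex set of matrices of spectral norm at most $1/(2b)$. For an $n\times p$ matrix $G$, let $K_l(G,\cdot)$ be the density of the $n\times p$ matrix whose rows are independent, with row $u$ distributed as
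\[
N\big(b\,(O^lG)_u,\ \Sigma_u(G)\big),\qquad\Sigma_u(G)=I-b^2[G_{T_u}]^\top[G_{T_u}].
\]
This is a Markov kernel, and $\frac34I\preceq\Sigma_u(G)\preceq I$. If $G$ is regular, then $b^2\|G_{T_u}\|^2\le16b^2(p+m\log n)=o(1)$, so $[G_{T_u}]=G_{T_u}$. By Lemma \ref{lem:measure} and Bayes' rule, applied to each $u$ and $l$, the density of $\tau$ under the cyclic source is its white density times
\begin{equation}\label{eq:lambda}
\Lambda(\tau)=\int\prod_{l\in\mathbb Z_L}\one[G^{l+1}\text{ is regular}]\,K_l(G^{l+1},G^l)\;dG^0\cdots dG^{L-1}.
\end{equation}
The distance to be bounded is $\E(1-\Lambda(\tau))_+$, with $\tau$ drawn from the white source.

\emph{Step 2: the kernels forget their input.} Suppose that $\tau$ satisfies the conclusion of Lemma \ref{lem:norm}. For inputs $G,G'$, put $X=G-G'$. Projection onto a convex set is $1$-Lipschitz, so $\|\Sigma_u(G)-\Sigma_u(G')\|_F\le b\|X_{T_u}\|_F$. By Lemma \ref{lem:owner}(c), $\sum_uw_u\|X_{T_u}\|_F^2\le m\|X\|_w^2$. Hence
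\[
\sum_uw_u\Big(b^2\|(O^lX)_u\|^2+\|\Sigma_u(G)-\Sigma_u(G')\|_F^2\Big)\le O(b^2m\log^5n)\|X\|_w^2\le\tfrac14\|X\|_w^2 .
\]
By Lemma \ref{lem:gauss}, the two outputs can be coupled so that their expected squared $w$-distance is at most $\frac14\|X\|_w^2$. Since all weights are at least $1$, their Kullback--Leibler divergence obeys the same bound. Use the coupling for $t-1$ steps and Pinsker's inequality for the last one. Any composition $K$ of $t\ge1$ of the kernels then satisfies
\begin{equation}\label{eq:mix}
\TV\big(K(G,\cdot),K(G',\cdot)\big)\le2^{-t}\|G-G'\|_w .
\end{equation}

\emph{Step 3: closing the cycle.} Let $A$ be the kernel that applies $K_{L-1},\dots,K_{L/2}$ in this order, and let $B$ apply $K_{L/2-1},\dots,K_0$. Let $A^\circ,B^\circ$ be the same kernels, killed as soon as some $K_l$ receives an input that is not regular. Then $\Lambda=\iint A^\circ(G,H)B^\circ(H,G)\,dG\,dH$.

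Let $\alpha$ and $\beta$ be the output densities of $A$ and $B$ on a standard Gaussian input. For $x,y\ge0$ we have $1-xy\le(1-x)_++(1-y)_+$. Apply this to $x=A^\circ(G,H)/\alpha(H)$ and $y=B^\circ(H,G)/\beta(G)$, and average over independent $G\sim\beta$ and $H\sim\alpha$. This gives
\[
(1-\Lambda)_+\le\E_{G\sim\beta}\int\big(\alpha-A^\circ(G,\cdot)\big)_+\ +\ \E_{H\sim\alpha}\int\big(\beta-B^\circ(H,\cdot)\big)_+ .
\]
The two terms are symmetric. The first is at most
\begin{equation}\label{eq:two}
\E_{G\sim\beta}\big[\one[G\text{ is regular}]\cdot\TV(\alpha,A(G,\cdot))\big]+\varepsilon(\tau),
\end{equation}
where $\varepsilon(\tau)$ is the probability that some $K_l$ receives an irregular input when we run $B$ and then $A$ from a standard Gaussian matrix.

A regular $G$ has $\|G\|_w=O(n^2)$, and a standard Gaussian $G'$ has $\E\|G'\|_w=O(n^2)$. By (\ref{eq:mix}), the expectation in (\ref{eq:two}) is $O(2^{-L/2}n^2)=o(1)$ for all $\tau$ as in Step 2.

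To bound $\varepsilon(\tau)$, cut the cycle open. That is, modify the cyclic source so that the instances with $l=L/2$ hold the rows of a fresh Gaussian matrix, while all directions are unchanged. Restrict to the event that $G^0,\dots,G^{L-1}$ are regular. As in (\ref{eq:lambda}), the joint density of $\tau$ and the $L+1$ matrices is then the white density of $\tau$ times the density of the above run of $B$ and $A$. The inputs of that run are exactly $G^0,\dots,G^{L-1}$. Integrating over all variables gives
\[
\E[1-\varepsilon(\tau)]=\Pr[G^0,\dots,G^{L-1}\text{ are regular}]\ge1-Ln^{-3}.
\]
Together with Lemma \ref{lem:norm} and $(1-\Lambda)_+\le1$, this proves $\E(1-\Lambda)_+=o(1)$.
\end{proof}

\section{Simulating the Faulty Oracle}\label{sec:sim}

We now fix parameters as in Theorem \ref{thm:red}, with $m$ and $L$ as in Section \ref{sec:cyc}. Let
\[
m_i=2^i\lfloor2Q/n\rfloor,\qquad D_i=m_i\lceil\log n\rceil\quad(i\ge0),\qquad D_{-1}=d,
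\]
and let $r$ be the least $i\ge0$ with $m_i\ge m$. Then $r=O(\log n)$, $m_r\le2m$, $m_0\ge4d$ and $D_i\ge2D_{i-1}$. The \emph{epoch} of the $t$-th query owned by an item is the least $j\ge0$ with $t\le m_j$. By Lemma \ref{lem:owner}(a), all epochs are at most $r$. At most $2Q/m_j$ items own a query of epoch $j$: for $j\ge1$ each of them owns more than $m_j/2$ queries, and for $j=0$ we have $n\le2Q/m_0$.

Let $\Phi$ be the standard normal distribution function, and define $a$ by $\Phi\big(\frac{ak}{2\sqrt{2r+3}}\big)=\frac12+\frac\delta2$. Since $\delta\le\frac12$, we have $a=O(\delta\sqrt{\log n}/k)$. The upper bound on $Q$ gives
\begin{equation}\label{eq:small}
a^2m=O(\log^{-6.5}n).
\end{equation}

\subsection{Lifting the samples}

\begin{algorithm}[H]
\caption{\textsc{Lift}$(Y)$: one spiked matrix for each epoch}
\begin{algorithmic}[1]
\STATE Let $Y^{(-1)}=Y$
\FOR{$i=0,\dots,r$}
\STATE Let $(\Gamma_i,J_i)=\textsc{Plant}(D_{i-1},D_i)$, and draw a standard Gaussian $n\times D_i$ matrix $N_i$
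\STATE Let $Y^{(i)}=Y^{(i-1)}J_i^\top+N_i(I-J_iJ_i^\top)$, with rows $y_u^{(i)}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Suppose that $Y\sim\cP(Z,U_{-1})$, and put $U_i=J_iU_{i-1}$ and $\lambda_i=\sqrt{D_i}/30$. Let $\cG_i$ be the set from Lemma \ref{lem:plant} at level $i$.

For the analysis we use an \emph{ideal experiment}, in which the $i$-th call to \textsc{Plant} is replaced as follows. Draw $U_i$ and $\Gamma_i=\lambda_iU_iU_i^\top+W_i$ from the spiked law, independently of the past. If $\Gamma_i\in\cG_i$, draw $J_i$ from its conditional law under \textsc{Plant}, given $\Gamma_i$ and given $J_iU_{i-1}=U_i$. Otherwise let $J_i$ be an isometry with $J_iU_{i-1}=U_i$ that is determined by these two frames.

\begin{lemma}\label{lem:ideal}
Let $\rho=(n^{-1}e^{-2\kappa^2})^{r+1}$.
\begin{enumerate}
\item[(a)] Given $Y$ and $U_{-1}$, every event on which $\Gamma_i\in\cG_i$ for all $i$ has real probability at least $\rho$ times its ideal probability.
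\item[(b)] In the ideal experiment, for fixed $Z$, the law of $Y^{(i)}$ given $U_i$ is $\cP(Z,U_i)$. Moreover, $W_i$ is independent of the collection formed by $(Y^{(i)},U_i)$ and all $(Y^{(j)},U_j,W_j)$ with $j>i$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), apply Lemma \ref{lem:plant} at each level. For (b), condition on $U_{i-1},U_i,W_i,J_i$. By induction $Y^{(i-1)}\sim\cP(Z,U_{i-1})$. So the rows of $Y^{(i)}$ are independent Gaussians with mean $U_iz_u$ and covariance $J_i(I-U_{i-1}U_{i-1}^\top)J_i^\top+I-J_iJ_i^\top=I-U_iU_i^\top$. This law depends on $U_i$ only, so $W_i$ is independent of $(Y^{(i)},U_i)$. The later levels are generated from $(Y^{(i)},U_i)$ and fresh randomness.
\end{proof}

\subsection{Answering the queries}

Let $p=D_r-\kappa$. Identify $\R^p\oplus\R^{(L-1)p}$ isometrically with $(\R^p)^{\mathbb Z_L}$, so that the first summand becomes the space of constant sequences. The shift $(g^l)_l\mapsto(g^{l+1})_l$ then takes the form $I\oplus R$ for a known orthogonal matrix $R$. Define
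\[
c_i=\frac1{10\sqrt{D_i}},\qquad\alpha_0=a^2,\qquad\alpha_{i+1}=\alpha_i-\frac{\alpha_i^2}{c_i^2+\alpha_i},\qquad
\theta_{ij}=\begin{cases}0&j<i,\\ \sqrt{c_i^2+\alpha_i}-c_i&j=i,\\ \alpha_i/\sqrt{c_i^2+\alpha_i}&j>i.\end{cases}
\]
Note that $0\le\alpha_i\le a^2$ and $0\le\theta_{ij}\le a^2/c_i$. In particular, $\theta_{ij}/\lambda_i\le300a^2$.

In the next algorithm, each instance of \textsc{Measure} keeps its state between queries. Lines 3 and 5 use separate instances for different owners. Line 6 uses one instance per level, with the Frobenius inner product.

\begin{algorithm}[H]
\caption{\textsc{Simulate}$(Y)$: a real-valued oracle}
\begin{algorithmic}[1]
\STATE Run \textsc{Lift}$(Y)$; draw independent $f_u\sim N(0,I_{(L-1)p})$ and $\xi_u^{(i)}\sim N(0,I_{D_i})$ for all $u$ and $0\le i\le r$
\FOR{each arriving query $u\to v$, of epoch $j$}
\STATE Call \textsc{Measure}$\big((y_u^{(r)},f_u)\big)$ on the direction $a\,(y_v^{(r)},Rf_v)$
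\FOR{$i=0,\dots,r$}
\STATE Call \textsc{Measure}$(\xi_u^{(i)})$ on the direction $c_i\one[j=i]\,y_v^{(i)}$
\STATE Call \textsc{Measure}$(\Gamma_i)$ on the direction $(\theta_{ij}/\lambda_i)\,\xi_u^{(i)}(y_v^{(i)})^\top$
\ENDFOR
\STATE Answer with the sum of these $2r+3$ outputs
\ENDFOR
\end{algorithmic}
\end{algorithm}

The simulator may abort if some $T_u$ is concentrated in one cluster. But in that case the algorithm has already given us what we need. Call $T$ a \emph{witness} if
\[
\|Z_T\|^2>16(d+|T|\log n).
\]
Since $Z_T=Y_TU_{-1}$, a witness shows that $Y$ is not regular. For fixed $Z$, call a strategy \emph{cautious} if it stops instead of making a query that would turn some $T_u$ into a witness.

Let $\Xi^{(i)}$ be the matrix with rows $\xi_u^{(i)}$. Let $g_u=(U_r^\perp)^\top y_u^{(r)}$, let $(g_u^l)_{l\in\mathbb Z_L}$ be the sequence identified with $(g_u,f_u)$, and let $G^l$ have rows $g_u^l$. Then
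\begin{equation}\label{eq:blocks}
\begin{aligned}
\ip{(y_u^{(r)},f_u)}{(y_v^{(r)},Rf_v)}&=\ip{z_u}{z_v}+\textstyle\sum_l\ip{g_u^l}{g_v^{l+1}},\\
\ip{(y_v^{(r)},Rf_v)}{(y_{v'}^{(r)},Rf_{v'})}&=\ip{z_v}{z_{v'}}+\textstyle\sum_l\ip{g_v^l}{g_{v'}^l}.
\end{aligned}
\end{equation}
Let $\mathcal E$ be the event that all the matrices $Y^{(i)}U_i^\perp$, $\Xi^{(i)}$ and $G^l$ are regular. In the ideal experiment each of them is standard Gaussian, so $\Pr[\mathcal E]=1-o(1)$. The matrices $G^l$ are also mutually independent.

\begin{lemma}\label{lem:noabort}
On the event $\mathcal E$, no instance of \textsc{Measure} aborts against a cautious strategy.
\end{lemma}
\begin{proof}
Let $T_{u,j}\subseteq T_u$ correspond to the queries of epoch at most $j$. It has size at most $m_j$, and it equalled $T_u$ at some earlier time, so it is not a witness. If $i\le j$ and $Y^{(i)}U_i^\perp$ is regular, then
\begin{equation}\label{eq:rows}
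\big\|Y^{(i)}_{T_{u,j}}\big\|^2\le\|Z_{T_{u,j}}\|^2+\big\|(Y^{(i)}U_i^\perp)_{T_{u,j}}\big\|^2\le64D_j .
\end{equation}
So the matrix of directions in line 5 has squared norm at most $64c_i^2D_i<1$. By (\ref{eq:blocks}) and (\ref{eq:small}), the one in line 3 has squared norm at most $32a^2(L+1)D_r=o(1)$.

For line 6, let $A_j$ be the set of owners of queries of epoch $j$, and let $B$ be a matrix with $\|B\|_F=1$. The squared inner products of $B$ with all the directions sum to at most
\[
O(a^4)\sum_{j\ge i}\sum_{u\in A_j}\big\|Y^{(i)}_{T_{u,j}}B^\top\xi_u^{(i)}\big\|^2
\le O(a^4)\sum_{j\ge i}D_j\big\|\Xi^{(i)}_{A_j}\big\|^2
\le O(a^4)\sum_{j\ge i}D_j\Big(D_i+\frac{2Q\log n}{m_j}\Big).
\]
Each term of the last sum is $O(Q\log^2n)$. By (\ref{eq:small}), the total is $O(a^4Q\log^3n)=o(1)$.
\end{proof}

\begin{lemma}[simulation]\label{lem:sim}
Fix $Z$ and a cautious strategy with at most $Q$ queries. In the ideal experiment, its transcript against \textsc{Simulate} is at total variation distance $o(1)$ from its transcript against independent answers $N(a\ip{z_u}{z_v},\,2r+3)$. The bound is uniform over $Z$ and the strategy.
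\end{lemma}
\begin{proof}
Fix a query sequence that the strategy can produce. We bound the density of the answers jointly with the event $\mathcal E$.

\emph{One level.} Fix $i$, and fix $(Y^{(i)},U_i)$ with $Y^{(i)}U_i^\perp$ regular. Suppose that $\Xi^{(i)}$ is regular, and average over $W_i$. By Lemma \ref{lem:measure}, line 6 outputs $\theta_{ij}\ip{\xi_u^{(i)}}{U_iz_v}$ plus white noise. So the outputs of lines 5 and 6 on a query $u\to v$ of epoch $j$ add up to
\[
\big\langle\xi_u^{(i)},\ c_i\one[j=i]\,y_v^{(i)}+\theta_{ij}U_iz_v\big\rangle+\eta_{uv}+\eta'_{uv},
\]
where $\eta$ is the noise of line 5 and $\eta'$ is white. Now drop the condition that $\Xi^{(i)}$ is regular, which can only increase the density, and average over $\Xi^{(i)}$. We get a centered Gaussian vector, independent across owners.

Consider queries $u\to v$ and $u\to v'$ of epochs $j$ and $j'$. The contribution $c_i^2\one[j=j'=i]\ip{y_v^{(i)}}{y_{v'}^{(i)}}$ to their covariance is cancelled by $\eta$. As $U_i^\top y_v^{(i)}=z_v$, what remains is
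\[
2\cdot\one[v=v']+\big(c_i\one[j=i]\theta_{ij'}+c_i\one[j'=i]\theta_{ij}+\theta_{ij}\theta_{ij'}\big)\ip{z_v}{z_{v'}} .
\]
By the choice of $\theta$, the coefficient of $\ip{z_v}{z_{v'}}$ equals
\begin{equation}\label{eq:coef}
\alpha_i-\alpha_{i+1}\ \text{ if }i<\min\{j,j'\},\qquad\alpha_i\ \text{ if }i=\min\{j,j'\},\qquad0\ \text{ if }i>\min\{j,j'\}.
\end{equation}
Thus, after averaging over $W_i$ and $\Xi^{(i)}$, the density of level $i$ times its two regularity indicators is at most a Gaussian density \emph{that depends only on $Z$ and the queries}.

\emph{All levels.} Given all the hidden variables, the joint density of the outputs is a product, with one factor for each level and one for line 3. We apply the above bound for $i=0,1,\dots,r$, in this order. When level $i$ is treated, the factors of the lower levels have already been replaced by functions of $Z$. So by Lemma \ref{lem:ideal}(b), $W_i$ is independent of all other variables that still appear, and averaging over it is legitimate.

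The coefficients (\ref{eq:coef}) telescope to $\alpha_0=a^2$. In the resulting upper bound, the levels therefore add Gaussian noise that is independent of line 3 and independent across owners, with covariance
\[
(2r+2)\one[v=v']+a^2\ip{z_v}{z_{v'}} .
\]

\emph{Adding line 3.} By (\ref{eq:blocks}), line 3 outputs $a\ip{z_u}{z_v}+a\sum_l\ip{g_u^l}{g_v^{l+1}}$ plus noise whose covariance, for a fixed owner, is
\[
\one[v=v']-a^2\ip{z_v}{z_{v'}}-a^2\textstyle\sum_l\ip{g_v^l}{g_{v'}^l}.
\]
The two terms $a^2\ip{z_v}{z_{v'}}$ cancel. Given regular $G^0,\dots,G^{L-1}$, the total now has the same mean and covariance, and hence the same Gaussian law, as
\begin{equation}\label{eq:total}
a\ip{z_u}{z_v}+\frac1{\sqrt L}\sum_lO^l_{uv}+\eta''_{uv}.
\end{equation}
Here $O$ comes from the cyclic source with $b=a\sqrt L$, and the $\eta''_{uv}$ are independent $N(0,2r+2)$.

We have shown that the density of the transcript jointly with $\mathcal E$ is pointwise at most its density under (\ref{eq:total}). The former has total mass $1-o(1)$ by Lemma \ref{lem:noabort}, so the two transcripts are at distance $o(1)$. Finally, $p\le n^2$, and $b^2(p+m\log^5n)=O(a^2m\log^6n)=o(1)$ by (\ref{eq:small}). Treating $\eta''$ as coins of the strategy, Lemma \ref{lem:cyc} lets us replace the cyclic source in (\ref{eq:total}) by the white source.
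\end{proof}

\subsection{The final algorithm}

\begin{algorithm}[H]
\caption{\textsc{TestMixture}$(Y)$: a test built from a clustering algorithm $\cA$}
\begin{algorithmic}[1]
\FOR{$\lceil n/\rho\rceil$ independent trials}
\STATE Run $\cA$ against a new copy of \textsc{Simulate}$(Y)$. Pass on `$+$' if the simulated answer is at least $a(\frac k2-1)$, and `$-$' otherwise. End the trial if a subroutine aborts
\STATE Check each set $T_u$ whenever it grows, before answering, and check the set output by $\cA$. \textbf{Accept} if a checked set $T$ has $\|Y_T\|^2>16(d+|T|\log n)$
\ENDFOR
\STATE \textbf{Reject}
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:red}]
Enriched sets exist only if $k>64\log n$, so we assume this. Then $1/\rho=\exp(O(k^2\log n))$, and each trial takes time $t+\operatorname{poly}(n)$. The test never accepts a regular matrix, so it accepts the null law with probability at most $n^{-3}$.

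Let $Y$ be planted. With probability $1-o(1)$, every $u$ satisfies $\ip{z_u}{s_{\sigma_u}}^2/\kappa\ge k/2$. In that case every $d$-enriched set $T$ is a witness, because for some $i$,
\[
\|Z_T\|^2\ge\tfrac k2|T\cap V_i|>32|T|\log n\ge16(d+|T|\log n).
\]

Consider the cautious strategy that runs $\cA$ on thresholded answers, and stops if a query would create a witness. Say that it \emph{wins} if it stops in this way or if $\cA$ outputs a witness. Against independent answers $N(a\ip{s_{\sigma_u}}{s_{\sigma_v}},2r+3)$, every mean is at distance $ak/2$ from the threshold, on the truthful side. By the choice of $a$, the algorithm $\cA$ then sees exactly the faulty oracle. So the strategy wins with probability at least $\frac23-o(1)$.

Replace the means by $a\ip{z_u}{z_v}$. Given $\sigma$ and $Z$, the two tables of all answers have Kullback--Leibler divergence at most $a^2\sum_{u<v}(\ip{z_u}{z_v}-\ip{s_{\sigma_u}}{s_{\sigma_v}})^2$. Each summand has expectation $O(k/n^2)$, so the expected divergence is $O(a^2k)$. This is $o(1)$ by (\ref{eq:small}), since $k\le d\le m$. Hence the winning probability changes by $o(1)$.

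Now apply Lemma \ref{lem:sim}. In the ideal experiment, with probability at least $\frac23-o(1)$, the strategy wins against \textsc{Simulate} and $\Gamma_i\in\cG_i$ for all $i$. Hence, with probability at least $0.6$ over $(\sigma,Z,U_{-1},Y)$, this event has conditional probability at least $0.1$. A win makes the trial accept. So for such inputs, by Lemma \ref{lem:ideal}(a), each real trial accepts with probability at least $\rho/10$, and some trial accepts with probability $1-o(1)$. The advantage is at least $0.6-o(1)\ge\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The bound $\Omega(nk/\delta^2)$ holds for all algorithms (Lemma \ref{lem:it}). Let $Q^*=k^4/(\delta^4\log^{15}n)$. If $Q^*\le nk/\delta^2$ we are done, so assume that $k^3/\delta^2>n\log^{15}n$.

Since there are fewer than $n^2$ pairs, Lemma \ref{lem:it} shows that a successful algorithm exists only if $k/\delta^2=O(n)$. Hence $k^2=\Omega(\log^{15}n)$, and in particular $k>64\log n$. With $d=\lceil n^{1-\gamma}\rceil$ we have $k\le d\le n/k$, so the largest cluster is $d$-enriched. Moreover, $Q^*>n^2/k^2\ge n^{2-2\gamma/3}$, so $Q=\min\{n^2,\lfloor Q^*\rfloor\}$ is at least $2nd$.

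Suppose that, for infinitely many such $n$, a polynomial time algorithm recovers the partition with probability at least $\frac23$ using at most $Q^*$ queries. Let $\cA$ output its largest cluster. By Theorem \ref{thm:red}, \textsc{Mixture}$(n,d,k)$ has a test with advantage at least $\frac12$ and running time $\exp(O(n^{2\gamma/3}\log n))\le\exp(n^\gamma)$. This contradicts Hypothesis \ref{hyp}.
\end{proof}

\appendix
\begin{center}\huge\bf Appendix\end{center}

\section{Preliminaries}\label{app:prelim}

\begin{theorem}[\cite{Chi}]\label{thm:acg}
Let $A\in\R^{D\times d}$, $d\le D$, have independent $N(0,C)$ columns, where $C\succ0$. With respect to the uniform probability measure on frames, $J=A(A^\top A)^{-1/2}$ has density $(\det C)^{-d/2}\det(J^\top C^{-1}J)^{-D/2}$.
\end{theorem}

\begin{theorem}[\cite{DS}]\label{thm:ds}
A standard Gaussian $q\times p$ matrix has spectral norm greater than $\sqrt p+\sqrt q+x$ with probability at most $e^{-x^2/2}$, for every $x>0$.
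\end{theorem}

\begin{lemma}\label{lem:regular}
For large $n$, a standard Gaussian $n\times p$ matrix is regular with probability at least $1-n^{-3}$.
\end{lemma}
\begin{proof}
Apply Theorem \ref{thm:ds} to each nonempty $T$ with $x=3\sqrt{|T|\log n}$. The resulting bound on the squared norm is at most $(\sqrt p+3.5\sqrt{|T|\log n})^2\le16(p+|T|\log n)$. The total failure probability is at most $\sum_{q\ge1}n^qn^{-4.5q}\le n^{-3}$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $\frac34I\preceq\Sigma,\Sigma'\preceq I$ and $\varepsilon=\|\mu-\mu'\|^2+\|\Sigma-\Sigma'\|_F^2$. The laws $N(\mu,\Sigma)$ and $N(\mu',\Sigma')$ have a coupling with expected squared distance at most $\varepsilon$, and their Kullback--Leibler divergence is at most $\varepsilon$.
\end{lemma}
\begin{proof}
Couple $\mu+\Sigma^{1/2}\zeta$ with $\mu'+\Sigma'^{1/2}\zeta$, for a standard Gaussian $\zeta$. The matrix $X=\Sigma^{1/2}-\Sigma'^{1/2}$ solves $\Sigma^{1/2}X+X\Sigma'^{1/2}=\Sigma-\Sigma'$, so $\sqrt3\|X\|_F\le\|\Sigma-\Sigma'\|_F$. This proves the first claim. The divergence is $\frac12\|\Sigma'^{-1/2}(\mu-\mu')\|^2+\frac12\sum_i(x_i-\log(1+x_i))$, where $x_i\in[-\frac14,\frac13]$ are the eigenvalues of $\Sigma'^{-1/2}(\Sigma-\Sigma')\Sigma'^{-1/2}$. Now use $x_i-\log(1+x_i)\le x_i^2$ and $\|\Sigma'^{-1}\|\le\frac43$.
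\end{proof}

\section{Deferred Proofs}\label{app:deferred}

\subsection{The information-theoretic term}

The following bound is due to Mazumdar and Saha \cite{MS}. We include a proof for random partitions.

\begin{lemma}\label{lem:it}
Let $2\le k\le\sqrt n$ and $\delta\le\frac12$. If an algorithm recovers a random partition with probability at least $\frac23$ using at most $Q$ queries, then $Q=\Omega(nk/\delta^2)$.
\end{lemma}
\begin{proof}
Some item $u$ is involved in at most $2Q/n$ queries in expectation. Stop the algorithm before it exceeds $q=40Q/n$ queries involving $u$. This loses at most $\frac1{20}$ in success probability. Condition on the labels of the other items; with probability $1-o(1)$, all $k$ labels occur among them.

Let $P_i$ be the law of the run when $\sigma_u=i$, and let $P_0$ be its law when $u$ forms a cluster of its own. Let $q_i$ be the expected number of queries between $u$ and $V_i$ under $P_0$, so that $\sum_iq_i\le q$. The divergence of $P_0$ from $P_i$ is $q_i\,\delta\log\frac{1+\delta}{1-\delta}\le4\delta^2q_i$. The correct outputs for different $i$ are distinct. So by the inequalities of Pinsker and Jensen, the success probability is at most $\frac1k+\sqrt{2\delta^2q/k}$. As this must be at least $\frac23-\frac1{20}-o(1)$, we get $q=\Omega(k/\delta^2)$.
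\end{proof}

\subsection{Proof of Proposition \ref{prop:ld}}

The calculation follows the one for a single hidden direction in \cite{MW}. Let $h_\nu$ be the orthonormal Hermite polynomials. Let $H_j(x)$ be the Hermite tensor of order $j$, normalized so that $\ip{H_j(x)}{H_j(x')}=\sum_{|\nu|=j}h_\nu(x)h_\nu(x')$. Put
\[
M_j=\E H_j(z_u)=(1-n^{-2})^{j/2}\,\E H_j(s_{\sigma_u}).
\]
Since $z_u$ is centered and isotropic, $M_1=0$ and $M_2=0$. Mehler's formula states that $\sum_jx^j\|H_j(s)\|^2=(1-x^2)^{-\kappa/2}\exp(x\|s\|^2/(1+x))$. With $x=1/k$ and $\|s\|^2=\kappa$, it gives $\|M_j\|^2\le4k^j$.

We have $\E[H_j(y_u)\mid U]=U^{\otimes j}M_j$, and the rows of $Y$ are independent given $U$. So, for an independent copy $U'$ of $U$,
\[
\sum_{1\le|\nu|\le\Delta}(\E_{\mathrm{planted}}h_\nu(Y))^2
=\sum_{1\le j_1+\dots+j_n\le\Delta}\E\prod_u\ip{U^{\otimes j_u}M_{j_u}}{U'^{\otimes j_u}M_{j_u}}
\le\sum_{t=3}^\Delta N_t\,(4k)^t\,\E\|U^\top U'\|^t .
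\]
Here $N_t$ counts the tuples $(j_u)$ with sum $t$ and no entry equal to $1$ or $2$. Such a tuple has at most $t/3$ nonzero entries, so $N_t\le2^t(3en/t)^{t/3}$. Each entry of $U^\top U'$ is distributed as a coordinate of a random unit vector, and has $L^t$ norm at most $\sqrt{t/d}$. Bounding the spectral norm by the Frobenius norm gives $\E\|U^\top U'\|^t\le(k^2t/d)^{t/2}$.

The $t$-th term is therefore at most $\big(O(1)\cdot k^{12}n^2\Delta/d^3\big)^{t/6}$, and the sum is $o(1)$. Expanding $f$ in the Hermite basis and applying the Cauchy--Schwarz inequality completes the proof. \qed

\end{document}
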